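\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tL}{\widetilde{\Lambda}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{\bf The asymptotic price of cellwise robustness at the Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casewise outliers cost bias or variance as soon as their fraction is of order $n^{-1/2}$. This article shows that cellwise outliers can cost nothing, and determines when. The setting is a Gaussian sample of fixed dimension with unknown parameters. In a vanishing fraction of the rows some cells are replaced, by a mechanism that is independent of the clean data. Call a set of variables frequent if it is the contaminated part of a row with probability at least of order $n^{-1/2}$. The mean and covariance matrix of the unobserved clean sample can be recovered up to $o_P(n^{-1/2})$, uniformly in the outlying values and locally uniformly in the parameters, if and only if each frequent set has squared canonical correlation above $1/2$ with the other variables. If these correlations are merely nonzero, $\sqrt n$-consistent estimation without asymptotic bias is still possible. The optimal asymptotic covariance is found in closed form for location when a single set is below the threshold,and as a projection when cells are contaminated independently at rate $r/\sqrt n$.
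\end{abstract}

\section{Introduction}\label{sec:intro}

Protection against outliers is usually paid for. When a fraction $\eps$ of the rows of a data matrix may be arbitrary, every estimator has a maximal bias of order at least $\eps$ \citep{Huber64}. Once $\eps$ is of order $n^{-1/2}$ this bias competes with the standard error, and the classical optimality theory is about balancing the two \citep{Hampel86,Rieder94}.

Cellwise outliers \citep{Alqallaf09} are individual entries that have been replaced. They are regarded as the harder problem, because a few of them spoil many rows and because they need not stand out in their own column. \citet{RR23} review the difficulties and argue for the following model. A clean row $Y$ is drawn from a distribution $F$. A \emph{pattern} $B\subseteq\{1,\dots,d\}$ is drawn independently of $Y$, and the cells in $B$ are replaced. The new values may depend on $B$, on $F$ and on each other, but not on the value of $Y$. The observed row $X$ thus has distribution
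\begin{equation}\label{eq:model}
 P=\sum_{S\subseteq\{1,\dots,d\}}\pi(S)\,F_{S^c}\otimes H_S ,
\end{equation}
where $\pi$ is the distribution of $B$, $F_{S^c}$ is the marginal of $F$ on the variables outside $S$, and $H_S$ is an arbitrary distribution on $\R^S$. Casewise contamination is the special case where $B$ is empty or everything. The same authors suggest that correlated variables may be a blessing, since they help to locate an outlying cell.

This raises a basic question: what does robustness cost in model~\eqref{eq:model}, when the best possible estimator is used? We study it for Gaussian $F$ in fixed dimension, and find that the cost can be zero. Suppose for instance that cells are contaminated independently with probability $n^{-1/3}$. If each variable has a squared multiple correlation above $1/2$ with the others, then there is an estimator that differs by $o_P(n^{-1/2})$ from the mean and covariance matrix \emph{of the data before they were contaminated}. The roughly $d\,n^{2/3}$ outlying cells may have any distribution, including one that makes them impossible to flag. If some squared multiple correlation is below $1/2$, there is no such estimator.

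Theorem~\ref{thm:main} gives the necessary and sufficient condition for general patterns, provided the fraction of contaminated rows tends to zero. The results are asymptotic. The estimators are explicit but complicated, and they serve to establish what is possible rather than as practical proposals.

Section~\ref{sec:earlier} reviews earlier work. Section~\ref{sec:results} states the results, and section~\ref{sec:constr} constructs the estimator. Section~\ref{sec:disc} discusses the model and what remains open, and section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Earlier work on bias and efficiency}\label{sec:earlier}

\subsection{Casewise outliers}

A high breakdown value can be combined with full efficiency on clean data, see e.g.\ \citet{GY02}. This efficiency does not extend to contaminated data. In neighborhoods of radius $r/\sqrt n$ the optimal procedures have a bounded influence function, and their maximal risk grows without bound in $r$ \citep{Rieder94}.

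\subsection{Cellwise outliers}

\citet{Alqallaf09} defined a cellwise influence function. Estimators of location and covariance include the two-step generalized S-estimator \citep{Agostinelli15} and the cellwise MCD \citep{RR24}. Recent work addresses inference in regression \citep{CHR26} and composite divergences \citep{GAB26}, and is surveyed by \citet{HRR26}.

Error bounds under contamination were obtained by \citet{LohTan18}, whose bounds contain a term of order $\eps$, and by \citet{PL23}, who also give a minimax lower bound over a class of covariance matrices. \citet{Liu21} and \citet{DDKLP25} consider a stronger adversary who inspects the data, and the former show that low-rank structure helps. We are not aware of earlier sharp efficiency bounds for model~\eqref{eq:model}.

\subsection{Related ideas}

That dependence between coordinates can reveal an unknown noise distribution was shown for additive noise by \citet{GLL22}. Removing a nuisance distribution by moment functions that annihilate it is the functional differencing of \citet{Bonhomme12}, and reaching efficiency through a growing number of moment functions goes back to \citet{Chamberlain87}. Our first-order operators are those of \citet{Stein81}. The question whether a nuisance parameter is free of charge is that of adaptive estimation \citep{Bickel82}. What is new here is the way to annihilate many patterns at once, and the determination of how much efficiency survives it.

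\section{Efficiency bounds}\label{sec:results}

\subsection{Setting}

Let $d\geqslant2$ be fixed and $F=F_\theta=N(\mu,\Sigma)$ with $\Sigma$ positive definite. The parameter $\theta$ consists of $\mu$ and the distinct entries of $\Sigma$. We write $f$ for the density, $\Omega=\Sigma^{-1}$, $\Lambda$ for the score vector and $\cI=\E\Lambda\Lambda^\top$. The symbols $\E$ and $\|\cdot\|$ refer to $F$ and $L^2(F)$ unless stated otherwise. The clean rows $Y_1,\dots,Y_n$ are i.i.d.\ and turn into i.i.d.\ rows $X_1,\dots,X_n$ from~\eqref{eq:model}. The pattern distribution $\pi=\pi_n$ is given, and the $H_S$ are unknown and may depend on $n$ and $\theta$. The usual assumption will be:

\medskip\noindent
(A) \emph{$\pi_n(\emptyset)\to1$, and there is a family $\cS$ of nonempty patterns, called frequent, such that $\liminf\sqrt n\,\pi_n(S)>0$ for $S\in\cS$ and $\sqrt n\,\pi_n(S)\to0$ for all other nonempty $S$.}
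\medskip

When a pattern $S$ is under discussion we write $A=S^c$. Let $\rho_S$ be the largest canonical correlation between $Y_S$ and $Y_A$, with $\rho_S=0$ if $A$ is empty. For a single variable, $\rho_{\{j\}}^2$ is its squared multiple correlation $R_j^2$ with the others.

Let $\hth_{\rm clean}$ be the maximum likelihood estimate from $Y_1,\dots,Y_n$. An estimator $\hth$ based on $X_1,\dots,X_n$ has the \emph{oracle property} on an open set of parameters if, for each compact subset $K$ and each $\delta>0$,
\[
 \sup_{\theta\in K}\ \sup_{(H_S)}\ P\big(\sqrt n\,|\hth-\hth_{\rm clean}|>\delta\big)\longrightarrow0 .
\]
It is \emph{regular} at $\theta_0$ with covariance $V$ if $\sqrt n(\hth-\theta_n)\to N(0,V)$ along all sequences of true parameters $\theta_n=\theta_0+O(n^{-1/2})$ and all sequences $(H_S)$. So a regular estimator has no asymptotic bias. The oracle property implies regularity with $V=\cI^{-1}$.

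\subsection{When robustness is free}

\begin{theorem}\label{thm:main}
Assume (A) and put
\[
 \Theta_1=\{\theta:\ \rho_S^2>1/2\ \text{ for all }S\in\cS\}.
\]
There is an estimator with the oracle property on $\Theta_1$. No estimator has the oracle property on an open set that is not contained in $\Theta_1$.
\end{theorem}

By the delta method, the oracle property carries over to regression coefficients, the precision matrix and principal components with simple eigenvalues. The textbook confidence intervals for these remain asymptotically valid, with their usual length. If the full row is a frequent pattern then $\Theta_1$ is empty, which is the familiar casewise situation.

\begin{corollary}\label{cor:indep}
Let the cells be contaminated independently with probability $\eps$.
\begin{enumerate}
\item[(a)] If $\eps=rn^{-\beta}$ with $r>0$ and $0<\beta\leqslant1/2$, then $\Theta_1$ is the set where $\rho_S^2>1/2$ for all $S$ with $1\leqslant|S|\leqslant1/(2\beta)$. For $\beta>1/4$ this says that $R_j^2>1/2$ for all $j$.
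\item[(b)] For any $\eps=o(n^{-1/(2d)})$, the oracle property is attainable on the set where $\rho_S^2>1/2$ for all nonempty proper subsets $S$.
\end{enumerate}
\end{corollary}

An example of (b) is the matrix $\Sigma_{jk}=(-0.9)^{|j-k|}$ used by \citet{RR23}. Every split of the variables separates two neighbors, so $\rho_S^2\geqslant0.81$.

\subsection{The price below the threshold}

Below the threshold the bias can still be removed, as long as there is any correlation.

\begin{proposition}\label{prop:rootn}
Assume (A), and let $K$ be a compact set on which $\rho_S>0$ for all $S\in\cS$. There is an estimator that is regular at each point of $K$.
\end{proposition}

The price is then paid in variance. Write $\Sigma_{S|A}=\Sigma_{SS}-\Sigma_{SA}\Sigma_{AA}^{-1}\Sigma_{AS}$. The matrix $\Gamma=2\Sigma_{S|A}-\Sigma_{SS}$ is positive definite exactly when $\rho_S^2<1/2$. In that case put $c=\det\Gamma/\det\Sigma_{S|A}$. If moreover $\rho_S>0$, let $\Delta_S$ be the $d\times d$ matrix whose $S\times S$ block is
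\begin{equation}\label{eq:Delta}
 \big((c\,\Gamma)^{-1}-\Sigma_{S|A}^{-1}\big)^{-1}
\end{equation}
and whose other entries are zero.

\begin{proposition}\label{prop:price}
Assume (A), and let $0<\rho_S^2<1/2$ at $\theta_0$ for some $S\in\cS$.
\begin{enumerate}
\item[(a)] The location block of the covariance of any regular estimator satisfies $V_{\mu\mu}\succcurlyeq\Sigma+\Delta_S$.
\item[(b)] If $\sqrt n\,\pi_n(S)\to\infty$, the bound extends to all estimators. For every $e\in\R^d$ and every bounded, continuous, nondecreasing loss $\ell\geqslant0$,
\[
 \liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\leqslant n^{-1/4}}\ \sup_{(H_T)}\
 \E_P\,\ell\big(\sqrt n\,|e^\top(\hat\mu-\mu)|\big)\ \geqslant\ \E\,\ell(|W|),
\]
where $W\sim N(0,e^\top(\Sigma+\Delta_S)e)$.
\item[(c)] If all other frequent patterns have a squared canonical correlation above $1/2$, then one estimator attains both bounds.
\end{enumerate}
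\end{proposition}

Suppose that the only pattern below the threshold is a single variable $j$, and that the others are strictly above it. With $R^2=R_j^2$, the optimal asymptotic variance for $\mu_j$ becomes
\begin{equation}\label{eq:single}
 \Sigma_{jj}\left(1+\frac{(1-R^2)(1-2R^2)^2}{R^2(2-3R^2)}\right).
\end{equation}
Table~\ref{tab:eff} lists the resulting efficiencies. The least favorable perturbation of $H_{\{j\}}$ is proportional to $z-\mu_j$ times the density of $N(\mu_j,(1-2R^2)\Sigma_{jj})$. The most harmful outliers are therefore closer to the center than the clean values.

\begin{table}[ht]\centering
\begin{tabular}{lcccccc}\hline
$R^2$ & 0.05 & 0.1 & 0.2 & 0.3 & 0.4 & $>0.5$\\
efficiency & 0.107 & 0.228 & 0.493 & 0.747 & 0.930 & 1\\ \hline
\end{tabular}
\caption{Highest efficiency for $\mu_j$ without asymptotic bias, from~\eqref{eq:single} and Theorem~\ref{thm:main}.}\label{tab:eff}
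\end{table}

In the classical shrinking neighborhoods the bound can be identified for the whole parameter, with any number of variables below the threshold. Let $\cN$ be the space of all $u\in L^2(F)$ such that
\begin{equation}\label{eq:N}
 uF=\sum_{S\in\cS}F_{S^c}\otimes m_S
\end{equation}
for finite signed measures $m_S$ of total mass zero. Let $\Lambda^*$ be $\Lambda$ minus its projection on the closure of $\cN$, and put $\cI^*=\E\Lambda^*\Lambda^{*\top}$.

\begin{proposition}\label{prop:classical}
Let the cells be contaminated independently with probability $r/\sqrt n$ for some $r>0$, and let $R_j^2>0$ for all $j$ at $\theta_0$. Then $\cI^*$ is nonsingular, and every regular estimator has $V\succcurlyeq(\cI^*)^{-1}$. Equality is attained by an estimator that is allowed to depend on $\theta_0$ and $r$.
\end{proposition}

Note that this bound is the same for all $r>0$.

\subsection{A fixed fraction of outlying cells}

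The same construction gives the order of the bias for small fixed $\eps$. Let $\kappa$ be the smallest size of a nonempty $S$ with $\rho_S=0$ at $\theta_0$. So $\kappa=d$ unless the variables split into independent groups.

\begin{proposition}\label{prop:fixed}
Let the cells be contaminated independently with probability $\eps$. There are $\eps_0>0$ and an estimator with $\hth-\theta=O_P(n^{-1/2}+\eps^\kappa)$, uniformly in $\eps\leqslant\eps_0$, in $(H_S)$, and in $\theta$ near $\theta_0$. Conversely, $\theta_0$ and a parameter at distance of order $\eps^\kappa$ from it can yield the same distribution~\eqref{eq:model}. The constants depend on $\theta_0$.
\end{proposition}

\section{Construction of the estimator}\label{sec:constr}

\subsection{Where the threshold comes from}

We begin with a heuristic. Take two standardized variables with correlation $\rho$, and outliers in the first one only. When $X_2>t$ for large $t$, a clean $X_1$ is extreme as well. The central values of $X_1$ in such rows are thus mostly outliers. Since outliers ignore $X_2$, these form a fair sample of all central outliers. Weighting them by $1/P(X_2>t)\approx e^{t^2/2}$ estimates the total effect of the central outliers, which can then be subtracted.

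Clean rows land in the same region with probability about $e^{-t^2/(2(1-\rho^2))}$. They add a variance of roughly
\[
 n^{-1}\exp\Big(t^2-\frac{t^2}{2(1-\rho^2)}\Big),
\]
and for $t\to\infty$ this is $o(1/n)$ precisely when $\rho^2>1/2$. The difficulty is that the correction for one pattern can be attacked by outliers with another pattern. We resolve this algebraically.

\subsection{Functions that outliers cannot bias}

In this section $\cS$ is any family of nonempty proper subsets. For $S\in\cS$ and $v\in\R^A$, define the operator
\[
 P_{S,v}=\partial_v+v^\top\Sigma_{AA}^{-1}(x_A-\mu_A),
\]
where $\partial_v$ differentiates in the direction $v$ within the coordinates $A$. It annihilates $f_A(x_A)\,m(x_S)$ for every $m$. Operators of different patterns need not commute, so their product need not annihilate all patterns. This is repaired by taking powers that double.

Order the family as $S_1,\dots,S_M$ and form
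\begin{equation}\label{eq:D}
 D=D_M\cdots D_2D_1 ,
\end{equation}
where $D_i$ is a product of $2^{i-1}$ operators $P_{S_i,v}$ whose vectors $v$ are coordinate vectors. (If $\cS$ is empty, $D$ is the identity.) Consider all orderings, all such products, and all multi-indices $\alpha$. Enumerate the functions
\[
 g=D^*\big(x^\alpha e^{-|x|^2/2}\big)
\]
as $g_1,g_2,\dots$, where $D^*$ is the formal adjoint. Each is $e^{-|x|^2/2}$ times a polynomial whose coefficients are smooth in $\theta$.

\begin{lemma}\label{lem:kill}
For all $i$, all $S\in\cS$ and all $z\in\R^S$ we have $\E\,g_i(Y_A,z)=0$.
\end{lemma}

Here $g_i(Y_A,z)$ has the cells in $S$ set to $z$. The next lemma says how rich these functions are. Let $\cG$ be their closed span in $L^2(F)$. Let $\cN_S$ be the space of $u\in L^2(F)$ with $uf=f_A(x_A)\,m(x_S)$ for an integrable function $m$.

\begin{lemma}\label{lem:rich}
Let $\rho_S>0$ for all $S\in\cS$.
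\begin{enumerate}
\item[(a)] No nonzero polynomial is orthogonal to $\cG$.
\item[(b)] If $\rho_S^2>1/2$ for all $S\in\cS$, then $\cG=L^2(F)$.
\item[(c)] If this holds for all frequent patterns except one pattern $S$, then $\cG^\perp=\cN_S$.
\end{enumerate}
\end{lemma}

Part (b) is the heart of the matter. It says that any influence function can be approximated by functions on which the outliers have no effect at all in expectation.

\subsection{The estimator}

Put $\tL=(1,\Lambda^\top)^\top$ and $G_k=(g_1,\dots,g_k)^\top$, and define
\[
 C_k=\E[\tL G_k^\top]\big(\E[G_kG_k^\top]+I/k\big)^{-1},\qquad J_k=C_k\,\E[G_k\tL^\top].
\]
On the open set $\Theta^{(k)}$ where $J_k$ is nonsingular, let $\psi_k=\psi_{k,\theta}$ be the vector $J_k^{-1}C_kG_k$ without its first component. Let $\Pi$ be the projection on $\cG$ and put $J_\infty=\E[(\Pi\tL)(\Pi\tL)^\top]$. Let $\psi_\infty$ be $J_\infty^{-1}\Pi\tL$ without its first component.

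\begin{lemma}\label{lem:psi}
On $\Theta^{(k)}$ we have $\E\psi_k=0$ and $\E\psi_k\Lambda^\top=I$. The matrices $J_k$ increase to $J_\infty$. If $\rho_S>0$ for all $S\in\cS$, then $J_\infty$ is nonsingular and
$\E|\psi_k-\psi_\infty|^2\leqslant\tr(J_k^{-1}-J_\infty^{-1})$.
\end{lemma}

As initial estimate we take the coordinatewise median and the matrix of \citet{GK72} with entries $\{s^2(X_j+X_l)-s^2(X_j-X_l)\}/4$, where $s$ is the normalized median absolute deviation. The estimator $\hth_k$ is obtained from it by $\lceil\log_2n\rceil$ iterations of
\[
 \theta\ \mapsto\ \theta+\frac1n\sum_{i=1}^n\psi_{k,\theta}(X_i).
\]
If an iterate is outside $\Theta^{(k)}$ we return an arbitrary fixed value. Let $\eta=1-\pi(\emptyset)$, and let $\zeta$ be the total probability of the nonempty patterns outside $\cS$.

\begin{lemma}\label{lem:exp}
For each compact $K\subset\Theta^{(k)}$ there is an $\eta_0>0$ such that
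\[
 \hth_k-\theta=\frac1n\sum_{i=1}^n\psi_{k,\theta}(Y_i)+O_P\big(\sqrt{\eta/n}+\zeta+1/n\big),
\]
uniformly in $\theta\in K$, in $(H_S)$, and in $\pi$ with $\eta\leqslant\eta_0$.
\end{lemma}

The sum on the right runs over the \emph{clean} rows. The estimator of Theorem~\ref{thm:main} is $\hth_{k_n}$, where $k_n\to\infty$ sufficiently slowly.

\section{Discussion and open problems}\label{sec:disc}

\subsection{Correcting without flagging}

Many cellwise methods first flag cells and then discard or impute them. If $H_S$ is a fixed distribution with a density, then $F_A\otimes H_S$ is absolutely continuous with respect to $F$. A rule that flags a vanishing fraction of the clean rows then also flags a vanishing fraction of the contaminated ones. Theorem~\ref{thm:main} covers such outliers too. Their joint effect can be cancelled even though nearly all of them go undetected.

\subsection{The role of the model}

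In the model of \citet{RR23} the outlying values do not depend on the value of $Y$. This assumption is decisive.

\begin{proposition}\label{prop:value}
Let the cells be selected independently with probability $\eps$, and allow the new values to depend on $Y$. Then for every $\Sigma$ and $j$, two means that differ by $\eps/\sqrt{\Omega_{jj}}$ in coordinate $j$ can yield the same distribution of $X$.
\end{proposition}

For such outliers the oracle property fails at every $\Sigma$ unless $\sqrt n\,\eps\to0$. The choice between the two models is thus a choice between two different optimality theories.

\subsection{What remains open}

The order of the operator~\eqref{eq:D} is exponential in the number of patterns, and the corrections rely on the Gaussian shape far into the tails. We have no rate for $k_n$, and convergence is likely to be slow near the threshold. Finding a practical estimator with some of this behavior is a natural next step. Growing dimension and non-Gaussian $F$ are not covered. Finally, when several patterns are below the threshold and $\eps$ is of larger order than $n^{-1/2}$, we obtain regular estimators and lower bounds but not the exact optimal covariance.

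\section{Conclusion}\label{sec:conc}

At the Gaussian model in fixed dimension, a vanishing fraction of cellwise outliers that are independent of the clean data need not affect first-order inference. The condition is that each frequent pattern has squared canonical correlation above $1/2$ with the remaining variables. Weaker but nonzero correlations cost variance and no bias. In this precise sense cellwise outliers are less harmful than casewise outliers.

\section*{Appendix}

We use two standard facts. A tempered distribution that vanishes on all $x^\alpha e^{-|x|^2/2}$ is zero, since the Hermite functions span a dense subspace of the Schwartz space. Also, the maximum of $v^\top\Omega_{AA}v/v^\top\Sigma_{AA}^{-1}v$ over $v\neq0$ equals $1/(1-\rho_S^2)$, as is seen in canonical coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:kill}]
Fix $S=S_i$. Let $\mathcal M_q$ be the span of the distributions $p(x_A)f_A(x_A)\otimes T(x_S)$, with $p$ a polynomial of degree at most $q$ and $T$ tempered, and put $\mathcal M_{-1}=\{0\}$. A directional derivative, or multiplication by an affine function, maps $\mathcal M_q$ into $\mathcal M_{q+1}$. Hence so does every $P_{S',v'}$. On the other hand
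\[
 P_{S,v}(pf_A\otimes T)=(\partial_vp)f_A\otimes T ,
\]
so $P_{S,v}$ maps $\mathcal M_q$ into $\mathcal M_{q-1}$.

The measure $F_A\otimes\delta_z$ lies in $\mathcal M_0$. The product $D_{i-1}\cdots D_1$ has $2^{i-1}-1$ factors and sends it into $\mathcal M_{2^{i-1}-1}$. The $2^{i-1}$ factors of $D_i$ then send it to zero. So $D(F_A\otimes\delta_z)=0$, and $\int D^*\varphi\,d(F_A\otimes\delta_z)=0$ for every Schwartz function $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
For $u\in L^2(F)$ the function $uf$ is integrable. Thus $u\perp\cG$ if and only if $D(uf)=0$ as a distribution for all $D$ in~\eqref{eq:D}. Since $P_{S,v}$ is linear in $v$, this equation then also holds when the factors have arbitrary vectors $v$.

(a) For a polynomial $p$ we have $P_{S,v}(pf)=(\partial_vp+\lambda p)f$, where
\[
 \lambda(x)=v^\top\Sigma_{AA}^{-1}(x_A-\mu_A)-v^\top\big(\Omega(x-\mu)\big)_A .
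\]
The coefficient of $x_S$ in $\lambda$ is $-\Omega_{SA}v$. As $\rho_S>0$ we have $\Omega_{SA}\neq0$, so we can choose $v$ with $\Omega_{SA}v\neq0$. With these choices each factor raises the degree of a nonzero polynomial by one. Hence $D(pf)\neq0$.

(b) For any distribution $T$ we have $P_{S,v}(\sqrt f\,T)=\sqrt f\,Q_{S,v}T$, where $Q_{S,v}=\partial_v+l$ and
\[
 l(x)=v^\top\Sigma_{AA}^{-1}(x_A-\mu_A)-\tfrac12v^\top\big(\Omega(x-\mu)\big)_A .
\]
Note that $\partial_vl=v^\top(\Sigma_{AA}^{-1}-\Omega_{AA}/2)v$. If $\rho_S^2>1/2$ we can choose $v$ such that $\partial_vl=-a<0$.

We claim that $Q_{S,v}$ is then injective on tempered distributions. Take affine coordinates $(t,y)$ with $t=-l(x)/a$ and $y$ constant in the direction $v$. In these coordinates $Q_{S,v}=\partial_t-at$. If $Q_{S,v}T=0$ then $\partial_t(e^{-at^2/2}T)=0$, so $T=e^{at^2/2}\otimes T_0(y)$. This is tempered only if $T_0=0$, which proves the claim.

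Now let $u\perp\cG$. The function $u\sqrt f$ is square integrable and hence tempered. It is annihilated by a product of operators $Q_{S,v}$, each of which maps the tempered distributions injectively into themselves. So $u=0$.

(c) Lemma~\ref{lem:kill} gives $\cN_S\perp\cG$. Conversely let $u\perp\cG$, and order the patterns with $S_1=S$. Then $D_1=P_{S,v}$ is a single factor with arbitrary $v$. Removing the other factors as in (b) gives $P_{S,v}(uf)=0$ for all $v\in\R^A$. This says that $uf/f_A$ does not depend on $x_A$, so $u\in\cN_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Put $\chi_k=J_k^{-1}C_kG_k$. By definition $\E\chi_k\tL^\top=I$, which gives the first two identities. For each vector $a$,
\[
 a^\top J_ka=\|a^\top\tL\|^2-\min_b\big(\|a^\top\tL-b^\top G_k\|^2+|b|^2/k\big).
\]
This increases to $\|\Pi a^\top\tL\|^2=a^\top J_\infty a$. The components of $\tL$ are linearly independent polynomials, so $J_\infty$ is nonsingular by Lemma~\ref{lem:rich}(a).

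Next, $C_k\E[G_kG_k^\top]C_k^\top\preccurlyeq J_k$ gives $\E\chi_k\chi_k^\top\preccurlyeq J_k^{-1}$. Put $\chi_\infty=J_\infty^{-1}\Pi\tL$. The components of $\chi_k$ lie in $\cG$, so $\E\chi_k\chi_\infty^\top=J_\infty^{-1}=\E\chi_\infty\chi_\infty^\top$. Expanding $\E|\chi_k-\chi_\infty|^2$ yields the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Drop the index $k$, and write $\Psi(\theta')=n^{-1}\sum_i\psi_{\theta'}(X_i)$ and $T(\theta')=\theta'+\Psi(\theta')$. For $\theta'$ in a compact neighborhood of $K$, the function $\psi_{\theta'}(x)$ and its first two derivatives in $\theta'$ are bounded uniformly in $x$. All bounds below are uniform, and $C$ denotes a constant.

The difference $\Psi(\theta)-n^{-1}\sum_i\psi_\theta(Y_i)$ involves only contaminated rows. Condition on the patterns and the outlying values. The rows are then independent, and a row with pattern in $\cS$ contributes a bounded term with mean zero, by Lemmas~\ref{lem:kill} and~\ref{lem:psi}. The other contaminated rows contribute bounded terms, and their expected number is $n\zeta$. Therefore
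\begin{equation}\label{eq:Psi}
 \Psi(\theta)=\frac1n\sum_{i=1}^n\psi_\theta(Y_i)+O_P\big(\sqrt{\eta/n}+\zeta\big).
\end{equation}
Differentiating $\E_\theta\psi_\theta=0$ gives $\E\,\partial_\theta\psi=-\E\psi\Lambda^\top=-I$. The fraction of contaminated rows is $\eta+O_P(n^{-1/2})$. So the derivative of $T$ near $\theta$ satisfies
\begin{equation}\label{eq:T}
 |T'(\theta')|\leqslant C(|\theta'-\theta|+\eta)+O_P(n^{-1/2}),
\end{equation}
where the last term does not depend on $\theta'$. Similarly $|\Psi(\theta)|\leqslant C\eta+O_P(n^{-1/2})$.

The empirical distribution functions of the $X_j$ and $X_j\pm X_l$ $(j\neq l)$ are within $\eta+O_P(n^{-1/2})$ of their Gaussian counterparts. For small $\eta$ the initial estimate is thus within $C\eta+O_P(n^{-1/2})$ of $\theta$.

Choose first $\delta$ and then $\eta_0$ small. With probability tending to one, $T$ is a contraction with factor $1/2$ of the ball of radius $\delta$ around $\theta$ into itself, and this ball contains the initial estimate. The fixed point $\theta^*$ satisfies $|\hth_k-\theta^*|\leqslant2\delta/n$ and $|\theta^*-\theta|\leqslant2|\Psi(\theta)|=O_P(n^{-1/2}+\zeta)$. By~\eqref{eq:T},
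\[
 \theta^*-\theta-\Psi(\theta)=T(\theta^*)-T(\theta)=O_P\big(1/n+\eta/\sqrt n+\zeta\big).
\]
Together with~\eqref{eq:Psi} this proves the lemma.
\end{proof}

The lower bounds need two further lemmas.

\begin{lemma}\label{lem:proj}
Let $\rho_S^2<1/2$, and let $\gamma$ be the density of $N(\mu_S,\Gamma)$. For a polynomial $q$ put $q_S(z)=\E\,q(Y_A,z)$. The projection of $q$ on $\cN_S$ corresponds to $m=c\,q_S\gamma$ and has squared norm $c\int q_S^2\gamma$. If $A$ is empty this holds with $\Gamma=\Sigma$ and $c=1$.
\end{lemma}

\begin{proof}
If $uf=f_Am$ then $\E\,qu=\int q_Sm$ and $\|u\|^2=\int m^2w$, where
\[
 w(z)=\int\frac{f_A(x_A)^2}{f(x_A,z)}\,dx_A .
\]
In canonical coordinates this integral is a product over pairs of standardized variables. For a pair with correlation $\rho$ and $\rho^2<1/2$, with $\phi$ the standard Gaussian density, the factor is
\[
 \frac1{\phi(z)}\,\frac{1-\rho^2}{\sqrt{1-2\rho^2}}\exp\Big(\frac{\rho^2z^2}{1-2\rho^2}\Big).
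\]
Its reciprocal is $(1-2\rho^2)/(1-\rho^2)$ times the density of $N(0,1-2\rho^2)$. An unpaired coordinate of $S$ is the case $\rho=0$, and an unpaired coordinate of $A$ contributes the factor $1$. Hence $1/w=c\gamma$. The projection maximizes $2\int q_Sm-\int m^2w$, which gives $m=q_S/w$.
\end{proof}

\begin{lemma}\label{lem:lan}
Assume (A). Fix $\theta_0$, a vector $h$ and $u\in\cN$, and put $\tau=\|h^\top\Lambda-u\|$. For small $|t|$ there are distributions $P_{n,t}$ of the form~\eqref{eq:model}, with parameter $\theta_0+th/\sqrt n$, such that the sequence $(P_{n,t}^n)$ is locally asymptotically normal with information $\tau^2$. All $t$ are allowed if $\sqrt n\,\pi_n(S)\to\infty$ whenever $m_S\neq0$ in~\eqref{eq:N}. Moreover, a regular estimator with covariance $V$ satisfies
\begin{equation}\label{eq:NP}
 (e^\top h)^2\leqslant\tau^2\,e^\top Ve\qquad\text{for all }e.
\end{equation}
\end{lemma}

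\begin{proof}
If $m_S\neq0$, let $H_S$ be $|m_S|$ normalized to a probability. Otherwise, and for $S\notin\cS$, put $m_S=0$ and let $H_S$ be standard Gaussian. Define
\[
 H_{S,t}=H_S-\frac{t\,m_S}{\sqrt n\,\pi_n(S)},
\]
with $H_{S,t}=H_S$ if $m_S=0$. For the stated $t$ and large $n$ this is a probability between $H_S/2$ and $3H_S/2$. Let $P_{n,t}$ use $\theta_n=\theta_0+th/\sqrt n$ and the $H_{S,t}$. It is equivalent to $P_{n,0}$.

Take densities with respect to a common dominating measure. Let $a_S$ and $b_S$ be those of $F_{\theta_n,S^c}\otimes H_{S,t}$ and $F_{\theta_0,S^c}\otimes H_{S,t}$. By~\eqref{eq:N},
\[
 p_{n,t}-p_{n,0}=\sum_S\pi_n(S)(a_S-b_S)-\frac t{\sqrt n}\,uf .
\]
Multiply by $\sqrt n$ and divide by $s_n=\sqrt{p_{n,t}}+\sqrt{p_{n,0}}$, noting that
\[
 s_n\geqslant\tfrac12\sqrt{\pi_n(S)}\,\big(\sqrt{a_S}+\sqrt{b_S}\big)\qquad\text{for every }S.
\]
A term with $S\neq\emptyset$ is then at most $2\sqrt{n\pi_n(S)}\,|\sqrt{a_S}-\sqrt{b_S}|$ in absolute value. This tends to zero in $L^2$, because the Hellinger distance is $O(n^{-1/2})$ and $\pi_n(S)\to0$.

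Both $p_{n,t}$ and $p_{n,0}$ tend to $f$ in $L^1$. So the ratios $(\sqrt{a_\emptyset}+\sqrt{b_\emptyset})/s_n$ and $2\sqrt f/s_n$ are bounded and tend to $1$ in $F$-probability. The Gaussian family is differentiable in quadratic mean, hence
\[
 \sqrt n\,\big(\sqrt{p_{n,t}}-\sqrt{p_{n,0}}\big)\longrightarrow\frac t2\,(h^\top\Lambda-u)\sqrt f\qquad\text{in }L^2 .
\]
In particular $n(\sqrt{p_{n,t}/p_{n,0}}-1)^2$ is uniformly integrable under $P_{n,0}$. The usual expansion of the log likelihood \citep[proof of Theorem 7.2]{vdV98}, with Lindeberg's central limit theorem, now gives
\[
 \log\frac{dP_{n,t}^n}{dP_{n,0}^n}=t\,\xi_n-\frac{t^2\tau^2}2+o_P(1),\qquad\xi_n\to N(0,\tau^2)\ \text{ under }P_{n,0}^n .
\]

Fix a small $t>0$. By the Neyman--Pearson lemma, the two error probabilities of any test between $P_{n,0}^n$ and $P_{n,t}^n$ sum to at least $2\Phi(-t\tau/2)+o(1)$. Suppose $e^\top h>0$, and compare $\sqrt n\,e^\top(\hth-\theta_0)$ with $t\,e^\top h/2$. For a regular estimator both error probabilities tend to $\Phi\big(-t\,e^\top h/(2\sqrt{e^\top Ve})\big)$. This gives~\eqref{eq:NP}, and the case $e^\top h<0$ follows by changing the sign of $e$.
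\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part we may assume that $\cS$ does not contain the full set, as otherwise $\Theta_1$ is empty. We only use that $\eta\to0$ and $\sqrt n\,\zeta\to0$.

Let $\Theta_2$ be the open set where either all frequent patterns have $\rho_S^2>1/2$, or exactly one has $0<\rho_S^2<1/2$ and the others have $\rho_S^2>1/2$. On $\Theta_2$ the matrix $J_\infty$ is continuous in $\theta$, by Lemmas~\ref{lem:rich} and~\ref{lem:proj}. The $J_k$ are continuous and increase to $J_\infty$, so by Dini's theorem they converge uniformly on compact sets.

Let $K_1\subset K_2\subset\cdots$ be compact sets whose interiors exhaust $\Theta_2$. By Lemma~\ref{lem:psi} there are $k(j)$ such that $K_j\subset\Theta^{(k(j))}$ and $\E|\psi_{k(j)}-\psi_\infty|^2\leqslant j^{-3}$ on $K_j$. By Lemma~\ref{lem:exp} and Chebyshev's inequality there are increasing $n_j$ such that, for $n\geqslant n_j$, $\theta\in K_j$ and all $(H_S)$,
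\[
 P\Big(\Big|\sqrt n\,(\hth_{k(j)}-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\psi_{\infty,\theta}(Y_i)\Big|>\frac2j\Big)\leqslant\frac2j .
\]
Put $\hth=\hth_{k(j)}$ for $n_j\leqslant n<n_{j+1}$. Then
\begin{equation}\label{eq:final}
 \sqrt n\,(\hth-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{\infty,\theta}(Y_i)+o_P(1),
\end{equation}
uniformly in $(H_S)$ and on compact subsets of $\Theta_2$. On $\Theta_1$, Lemma~\ref{lem:rich}(b) gives $\Pi\tL=\tL$ and hence $\psi_\infty=\cI^{-1}\Lambda$. The estimator $\hth_{\rm clean}$ has the same expansion, uniformly on compact sets. This is the oracle property.

For the second part, take an open set containing a point with $\rho_S^2\leqslant1/2$ for some $S\in\cS$. Slightly shrinking $\Sigma_{SA}$ gives a point $\theta_0$ of that set with $\rho_S^2<1/2$. Take $e\neq0$ in $\R^d$ supported on $S$. Let $h$ have location part $\Sigma e$ and covariance part zero, so $h^\top\Lambda=e^\top(x-\mu)$.

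Let $u$ be the projection of this function on $\cN_S$. The function $m$ of Lemma~\ref{lem:proj} is odd about $\mu_S$, so it has total mass zero and $u\in\cN$. Furthermore
\[
 \tau^2=e^\top\Sigma e-c\,e_S^\top\Gamma e_S<e^\top\Sigma e .
\]
An estimator with the oracle property is regular with $V_{\mu\mu}=\Sigma$. Then~\eqref{eq:NP} gives $(e^\top\Sigma e)^2\leqslant\tau^2e^\top\Sigma e$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
In (a), $\pi_n(S)$ is of exact order $n^{-\beta|S|}$. So (A) holds with the patterns for which $1\leqslant|S|\leqslant1/(2\beta)$. In (b), apply the first part of the previous proof to the family of all nonempty proper subsets, for which $\zeta=\eps^d=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rootn}]
By Lemma~\ref{lem:psi} the open sets $\Theta^{(k)}$ increase and cover $K$. So one of them contains a compact neighborhood of $K$. Apply Lemma~\ref{lem:exp} and the central limit theorem to the bounded functions $\psi_{k,\theta}$, which are continuous in $\theta$.
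\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Let $h$ be a location direction and $u$ the projection of $h^\top\Lambda=h^\top\Omega(x-\mu)$ on $\cN_S$. As before $u\in\cN$. Lemma~\ref{lem:proj} gives $\tau^2=h^\top\Omega^*h$ with
\[
 \Omega^*=\Omega-c\,\Omega_{\cdot S}\,\Gamma\,\Omega_{S\cdot}\ .
\]
In canonical coordinates the matrix inverted in~\eqref{eq:Delta} is diagonal with entries $1/(c(1-2\rho_i^2))-1/(1-\rho_i^2)$. These are positive since $c<1$. As $\Omega_{SS}=\Sigma_{S|A}^{-1}$, the Woodbury formula yields $(\Omega^*)^{-1}=\Sigma+\Delta_S$.

Now take $h=(\Omega^*)^{-1}e$, so $e^\top h=\tau^2=e^\top(\Sigma+\Delta_S)e$. Part (a) follows from~\eqref{eq:NP}. For (b) we use the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW96}. In a locally asymptotically normal sequence with information $\tau^2$, it bounds the limiting maximal risk for the local parameter $t\,e^\top h$ from below by the risk of $N(0,(e^\top h)^2/\tau^2)$.

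For (c), use the estimator in~\eqref{eq:final}. Near $\theta_0$ the family $\psi_{\infty,\theta}$ is a uniform $L^2$ limit of bounded continuous families. So the sum in~\eqref{eq:final} tends to $N(0,\E\psi_\infty\psi_\infty^\top)$ along all sequences $\theta_n\to\theta_0$. The location scores are odd about $\mu$, whereas the other components of $\tL$ are even. By Lemmas~\ref{lem:rich}(c) and~\ref{lem:proj}, $\Pi$ preserves parity. Hence $J_\infty$ is block diagonal with location block $\Omega^*$, and $V_{\mu\mu}=\Sigma+\Delta_S$.

For $S=\{j\}$ we have $\Gamma=(1-2R^2)\Sigma_{jj}$ and $c=(1-2R^2)/(1-R^2)$, which gives~\eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Here $\cS$ consists of the singletons. By Lemma~\ref{lem:kill} we have $\cN\perp\cG$, so by Lemma~\ref{lem:rich}(a) the closure of $\cN$ contains no nonzero polynomial. Hence $\cI^*$ is nonsingular. Taking the infimum over $u\in\cN$ in~\eqref{eq:NP}, with $h=(\cI^*)^{-1}e$, gives the lower bound.

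Put $\psi=(\cI^*)^{-1}\Lambda^*$, so $\E\psi\Lambda^\top=I$ and $\psi\perp\cN$. Let $\bar\R=[-\infty,\infty]$. For $g\in C(\bar\R^d)$ write $g^{(j)}(z)=\E\,g(Y_{-j},z)$. Consider the linear map
\[
 g\mapsto(g,g^{(1)},\dots,g^{(d)})\ \in\ L^2(F)\times\big(C(\bar\R)/\text{constants}\big)^d .
\]
A continuous linear functional that vanishes on its range corresponds to $u\in L^2(F)$ and signed measures $m_j$ on $\bar\R$ of total mass zero, with $uF=\sum_jF_{-j}\otimes m_j$ on $\bar\R^d$. Only the $j$-th term can charge $\{x_j=\pm\infty\}$, so $m_j$ is concentrated on $\R$. Thus $u\in\cN$ and $u\perp\psi$.

By the Hahn--Banach theorem, applied to each component of $\psi$, there are bounded continuous vector functions $\varphi_k$ with $\|\varphi_k-\psi\|\leqslant1/k$ such that each $\varphi_k^{(j)}$ has oscillation at most $1/k$. Define
\[
 \tilde\theta_k=\theta_0+\frac1n\sum_{i=1}^n\varphi_k(X_i)-\E_0\,\varphi_k(X),
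\]
where $\E_0$ refers to~\eqref{eq:model} at $\theta_0$ with all outliers equal to zero. Patterns with two or more cells have total probability $O(1/n)$. At $\theta_n=\theta_0+h/\sqrt n$ we therefore have, uniformly in $(H_S)$ and for bounded $h$,
\[
 \sqrt n\,\E_P(\tilde\theta_k-\theta_n)=\E[(\varphi_k-\psi)\Lambda^\top]h+O(rd/k)+o(1).
\]
The centered part of $\sqrt n\,\tilde\theta_k$ tends to $N(0,\mathrm{Cov}\,\varphi_k)$, also uniformly. Letting $k\to\infty$ slowly with $n$ gives a regular estimator with covariance $\E\psi\psi^\top=(\cI^*)^{-1}$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:fixed} and~\ref{prop:value}]
For the upper bound let $\cS$ consist of the nonempty patterns with $|S|<\kappa$. Then $\theta_0\in\Theta^{(k)}$ for some $k$ by Lemma~\ref{lem:psi}. Apply Lemma~\ref{lem:exp} with $\eta\leqslant d\eps$ and $\zeta\leqslant2^d\eps^\kappa$.

For the lower bounds, note that shifting $\mu_j$ by $\delta/\sqrt{\Omega_{jj}}$ moves $F$ by at most $\delta$ in total variation. Also, if two measures $Q,Q'$ of equal mass differ by at most $\delta$ in total variation, there are probabilities $H,H'$ with $Q+\delta H=Q'+\delta H'$.

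For Proposition~\ref{prop:fixed}, take $S$ with $|S|=\kappa$ and $\rho_S=0$, and $j\in S$. Set outlying cells to zero, except that the cells of $S$ are drawn from $H$ when all of them are contaminated. Then $X_S$ is independent of $X_A$ and has distribution $Q+\eps^\kappa H$. Shifting $\mu_j$ with $\delta=\eps^\kappa$ leaves $X_A$ unchanged and moves $Q$ by at most $\delta$. Another choice of $H$ compensates for this.

For Proposition~\ref{prop:value}, let the selected cells other than $j$ keep their values. Given $Y_{-j}$, the cell $X_j$ has distribution $Q+\eps H$, where $Q$ is $1-\eps$ times a Gaussian with variance $1/\Omega_{jj}$ and $H$ may depend on $Y_{-j}$. The same argument applies conditionally, with $\delta=\eps$.
\end{proof}

\end{document}
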